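# Sharp Conditions on the Scaling Function for Total Scaled-Gradient Variation in Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The total scaled-gradient variation (TSGV) penalizes the Jacobian of $\psi(|\nabla u|)\nabla u$. It was designed for denoising and has recently been applied to non-line-of-sight (NLOS) imaging. We determine which scaling functions $\psi$ regularize such inverse problems. We consider the continuous periodic model in dimension $d\ge2$, with quadratic fidelity and no upper bound on the image, and assume that $\psi$ is nonincreasing and $t\psi(t)$ is nondecreasing. For confocal NLOS imaging, with dense or sparse scanning, the answer depends on $L=\liminf_{t\to\infty}t^{2/3}\psi(t)$. The model collapses to unregularized least squares exactly when $L=0$. On nonnegative images, its sublevel sets are relatively compact in $L^1$ exactly when $L=\infty$. We also give necessary and sufficient conditions for both properties when $\|Au\|\asymp\|u\|_{H^{-s}}$, for every $s\ge0$. For $1/2<s<d/2$ the exponent $2/3$ becomes $2/(2s+1)$. The cone and sphere scalings collapse for NLOS imaging and for every $s>1/2$, and so do their penalized bilinear discretizations under grid refinement. For these operators, no scaling function in our class avoids collapse and gives finite energy to a jump.

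**Key words.** total scaled-gradient variation, scaling function, non-line-of-sight imaging, compactness, bilinear decomposition

**AMS subject classifications.** 49J45, 65J20, 68U10, 94A08

## 1. Introduction

Regularizers built from the normal field of the image surface, such as mean curvature [20], the Weingarten map [19], and Gauss-map variation [16], charge an edge by its length and not by its height. This makes them attractive for preserving contrast. The total scaled-gradient variation (TSGV) of Wu et al. [18] places this idea in a family indexed by a scaling function $\psi$. For a linear forward operator $A$, data $f$, and $\lambda>0$, its energy is

$$
J(u)=R(u)+\frac\lambda2\|Au-f\|^2,\qquad R(u)=\int_\Omega\big\|\nabla\big(\psi(|\nabla u|)\nabla u\big)\big\|_{\mathrm F}\,dx. \tag{1.1}
$$

Su, Wu, Chang, and Liu [17] found a bilinear decomposition of $R$, in which $\psi_1(t)=(b+t)^{-1}$ gives a cone constraint and $\psi_2(t)=(b+t^2)^{-1/2}$ gives a sphere constraint. They proved that their algorithm converges to a critical point of a discrete penalized denoising energy, and they applied it to confocal NLOS imaging [11]. They named the choice of $\psi$ for different inverse problems as a subject for future work. We settle the first question that this choice raises: for which $\psi$ does $R$ regularize a given operator?

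In denoising, the fidelity term controls the size of $u$. A smoothing operator does not, and the data can then be fitted by tall, narrow spikes. The existing edge analyses [16, 18, 19, 20] concern denoising and do not meet this difficulty. It is known for the Potts and Mumford–Shah models, which may lack minimizers when $A$ is not boundedly invertible [6, 14]. The usual remedy is an additional norm penalty or a pointwise bound [8, 13]; see the discussion in [15]. We know of no corresponding analysis of TSGV, where the cost of a spike can be adjusted through $\psi$.

Several of our tools are classical. Testing with truncations comes from the theory of nonlinear elliptic equations with $L^1$ data [2]. Our exponent $(d-1)/(d+1)$ for strongly smoothing operators corresponds to the integrability threshold $p=2d/(d+1)$ for the $p$-Laplacian. The spike fields combine Maurey's sampling argument [12] with the capacity scaling familiar from [4]. The compactness estimates are related to interpolation inequalities between $BV$ and negative norms [3, 5, 9]. Those inequalities control $L^p$ norms with $p>1$. The critical case here requires an $L^1$ estimate for a nonconvex functional, which we obtain by constructing an approximate sign of $u$ one scale at a time.

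Under assumption (2.1) below, the paper makes four contributions.

- For operators of every Sobolev order $s\ge0$, and for operators bounded on $L^1$ that do not annihilate constants, we characterize the scaling functions for which (1.1) collapses to least squares. We also characterize those for which its sublevel sets are relatively compact in $L^1$ (Theorem 5.5). The conditions include all critical cases.
- Under the compactness condition we obtain relaxed minimizers and convergence as the noise vanishes, along subsequences if the data do not determine the image. For $1/2<s<d/2$, convergence holds exactly when the model does not collapse (Corollary 5.6).
- For confocal NLOS imaging, the critical decay is $\psi(t)\asymp t^{-2/3}$, whatever the number of scanning points. The compactness half of this statement needs nonnegative images. For signed images and finitely many scanning points, its exponent is $1/2$ (Theorem 6.1).
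- The cone and sphere models collapse for NLOS imaging and for all orders $s>1/2$, and every scaling that avoids collapse for these operators excludes jumps. The collapse persists in the penalized bilinear model of [17] as the grid is refined (Theorem 6.2).

Section 2 fixes the setting and lists the critical growth rates. Section 3 proves that the conditions are necessary. Section 4 develops the multiscale construction, and Section 5 proves sufficiency. Section 6 treats NLOS imaging and the discrete model, and Section 7 concludes.

## 2. The TSGV model for linear inverse problems

Let $d\ge2$ and $\Omega=(0,1)^d$. We use periodic boundary conditions, as in [17], and identify $\Omega$ with the torus $\mathbb T^d$. The admissible class is $X=C^2(\mathbb T^d)$ or, where stated, its cone $X_+$ of nonnegative functions. The operator $A$ is bounded from $L^2(\Omega)$ to a Hilbert space $Y$. Throughout we assume

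$$
\psi\in C^1([0,\infty))\text{ is positive and nonincreasing},\qquad \rho(t):=t\psi(t)\text{ is nondecreasing}. \tag{2.1}
$$

This covers $\psi_1$, $\psi_2$, and $(b+t)^{-p}$ for $0\le p\le1$. It implies $\rho(Ct)\le C\rho(t)$ for $C\ge1$. Let $J_0$ be the infimum of $\frac\lambda2\|Au-f\|^2$ over the admissible class.

**Definition 2.1.** The model

- *collapses* if $\inf J=J_0$ for all $f$ and $\lambda$;
- is *nondegenerate* if $\inf J>J_0$ whenever no constant image attains $J_0$;
- is *coercive* if every admissible set on which $R(u)+\|Au\|$ is bounded is relatively compact in $L^1(\Omega)$.

If $\inf J=J_0$, a minimizing sequence satisfies $R(u_\ell)\to0$, and $Au_\ell$ converges to the projection of $f$ onto the closure of the attainable data. Hence the model is nondegenerate provided that

$$
R(u_\ell)\to0\ \text{ and }\ Au_\ell\to g\ \text{ in }Y\quad\Longrightarrow\quad g\text{ is a multiple of }A1. \tag{2.2}
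$$

Let $\|u\|_{-s}$ denote either the $H^{-s}(\mathbb T^d)$ norm of $u$ or the $H^{-s}(\mathbb R^d)$ norm of its extension by zero. The first is bounded by a multiple of the second. We say that $A$ has *order* $s$ if $\|Au\|\asymp\|u\|_{-s}$ for one of these choices. For example, the Radon transform has order $(d-1)/2$ [10, Theorem II.5.1].

We call $A$ *strongly smoothing* if $\|Au\|\le C\|u\|_{L^1}$ and $A1\ne0$. This class contains Gaussian and out-of-focus blurs and all operators of order $s>d/2$.

The two conditions on the scaling function are

$$
\textbf{(N)}\quad\liminf_{t\to\infty}\frac{\rho(t)}{\gamma_0(t)}>0,\qquad\qquad\textbf{(C)}\quad\lim_{t\to\infty}\frac{\rho(t)}{\gamma_1(t)}=\infty,
$$

with $\gamma_0$ and $\gamma_1$ taken from Table 1.

**Table 1.** Critical growth of $\rho(t)=t\psi(t)$. "None" means that the condition is regarded as satisfied.

| Operator | $\gamma_0(t)$ | $\gamma_1(t)$ |
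|---|---|---|
| order $0\le s<1/2$ | none | none |
| order $s=1/2$ | none | $\log t$ |
| order $1/2<s<d/2$ | $t^{(2s-1)/(2s+1)}$ | $t^{(2s-1)/(2s+1)}$ |
| order $s=d/2$ | $t^{(d-1)/(d+1)}(\log t)^{-2/(d+1)}$ | $t^{(d-1)/(d+1)}$ |
| strongly smoothing | $t^{(d-1)/(d+1)}$ | $t^{(d-1)/(d+1)}$ |

We use two facts about Sobolev norms.

**(F1)** Let $0<s<K$ with $K$ an integer. If $\|g_j\|_{L^2}\le\mu_j2^{-js}$ and $\|g_j\|_{H^K}\le\mu_j2^{j(K-s)}$ for $j\ge0$, then $\|\sum_jg_j\|_{H^s}^2\le C\sum_j\mu_j^2$.

Indeed, the $i$th dyadic frequency block of $g_j$ has $H^s$ norm at most $C\mu_j2^{-|i-j|\min(s,K-s)}$, and Young's inequality applies.

**(F2)** Let $0<s\le d/2$. Given countably many cubes in $\mathbb R^d$ with sides $r_i\le1/2$, there is $\theta\in H^s(\mathbb R^d)$ with $0\le\theta\le1$ and $\theta=1$ a.e. on the cubes, such that $\|\theta\|_{H^s}^2\le C\sum_ir_i^{d-2s}$ if $s<d/2$, and $\|\theta\|_{H^s}^2\le C\sum_i1/\log(1/r_i)$ if $s=d/2$.

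This follows from the subadditivity of Bessel capacity, the capacity of a ball, and the smooth truncation theorem for potentials [1, Section 2.3, Theorem 3.3.3, and Section 5.1].

## 3. Asymptotic analysis of the regularizer on narrow spikes

We compare the cost of a spike in $R$ with its effect on the data.

**Lemma 3.1.** *Let $u(x)=g(|x-x_0|)$ be of class $C^2$ and supported in a ball of radius $r$ inside $\Omega$. If $|g'|\le t$ and $g'$ has at most $p$ intervals of monotonicity, then $R(u)\le Cp\,r^{d-1}\rho(t)$.*

*Proof.* Extend $\rho$ as an odd function and put $y=|x-x_0|$. The scaled gradient is $\rho(g'(y))(x-x_0)/y$. Its Jacobian has norm at most $|(\rho\circ g')'(y)|+\sqrt d\,\rho(t)/y$. The total variation of $\rho\circ g'$ is at most $2p\rho(t)$. Integrate in polar coordinates. ∎

If $g$ is supported in a cube of side $r\le1/2$, then

$$
\|Ag\|^2\le C\|g\|_\infty^2\,r^de(r), \tag{3.1}
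$$

where $e(r)=r^{2s}$ for order $s<d/2$, $e(r)=r^d\log(1/r)$ for order $d/2$, and $e(r)=r^d$ for strongly smoothing $A$. The last case is immediate. In the others, use $|\hat g|\le C\|g\|_\infty r^d$ for $|\xi|\le1/r$ and Plancherel's identity for $|\xi|>1/r$.

**Proposition 3.2.** *Suppose that (3.1) holds with $e(r)=r^k$, $1<k\le d$, and set $\gamma_0(t)=t^{(k-1)/(k+1)}$. Alternatively, let $A$ have order $d/2$ and take $\gamma_0$ from Table 1.*

1. *If $\liminf_{t\to\infty}\rho/\gamma_0=0$, then for every $v\in L^2(\Omega)$ there are $u_\ell\in C_c^\infty(\Omega)$, nonnegative if $v$ is, with*
$$
R(u_\ell)\to0,\qquad Au_\ell\to Av,\qquad u_\ell\to v\text{ in }H^{-d},\qquad|\operatorname{supp}u_\ell|\to0.
$$
*In particular, the model collapses on $X$ and on $X_+$.*
2. *If $e(r)=r^k$ with $k<d$ and $\liminf_{t\to\infty}\rho/\gamma_0<\infty$, the model is coercive on neither $X$ nor $X_+$.*

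*Proof.* By density we may take $v$ bounded. Fix $\eta\in(0,1)$ and $\tau>0$. By Vitali's covering theorem, there is $\varphi\in C_c^\infty(\Omega)$ with $0\le\varphi\le1$ and $\|1-\varphi\|_{L^2}\le\eta$ that is a finite sum of disjointly supported radial bumps of the kind in Lemma 3.1.

Divide $\Omega$ into cubes $Q$ of side $r=1/N$. Let $\varphi_Q$ be the rescaled copy of $\varphi$ in $Q$, and let $v_Q$ be the mean of $v$ on $Q$. Put $z=\tau/e(r)$ and $t_N=z/r$. For large $N$ we have $z\ge\|v\|_\infty$. Let $\chi_Q$ be independent random variables, equal to $\operatorname{sgn}v_Q$ with probability $|v_Q|/z$ and to $0$ otherwise. Define

$$
u=z\sum_Q\chi_Q\varphi_Q.
$$

The expected number of occupied cubes is at most $\|v\|_{L^1}/(zr^d)$. Lemma 3.1, (3.1), and independence give

$$
\begin{gathered}
\mathbb E|\operatorname{supp}u|\le\frac{\|v\|_{L^1}}z,\qquad \mathbb ER(u)\le C_\varphi\|v\|_{L^1}\frac{\rho(t_N)}{zr},\\
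\mathbb E\|A(u-\mathbb Eu)\|^2\le C\|v\|_{L^1}\,ze(r).
\end{gathered} \tag{3.2}
$$

The last bound equals $C\tau\|v\|_{L^1}$. It also holds for the $H^{-d}$ norm, since that norm satisfies (3.1). Moreover, $\mathbb Eu=\sum_Qv_Q\varphi_Q$, so $\limsup_N\|\mathbb Eu-v\|_{L^2}\le\eta\|v\|_{L^2}$.

Direct substitution gives $zr\asymp\gamma_0(t_N)$, with constants depending on $\tau$. Every large $t$ satisfies $t_N\le t\le2t_N$ for some $N$. Since $\rho$ is nondecreasing,

$$
\liminf_{N\to\infty}\mathbb ER(u)\le C_{\varphi,\tau}\|v\|_{L^1}\liminf_{t\to\infty}\frac{\rho(t)}{\gamma_0(t)}.
$$

For part 1, choose $\eta$ and $\tau$ small and then choose $N$. The expectation of
$$
R(u)+\|A(u-v)\|^2+\|u-v\|_{H^{-d}}^2+|\operatorname{supp}u|
$$
can be made arbitrarily small, and some realization is no larger than the expectation.

For part 2, take $v=1$ and $\tau=1$. The number of occupied cubes is binomial with mean $r^{k-d}\to\infty$. Thus $\int u\to\int\varphi>0$ and $|\operatorname{supp}u|\to0$ in probability. Along a subsequence, $R(u)+\|Au\|^2$ has bounded expectation. Markov's inequality yields realizations with bounded energy, mass bounded below, and vanishing support. They have no $L^1$ convergent subsequence. ∎

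The remaining failures of coercivity come from concentration at one point.

**Lemma 3.3.** *Let $A$ have order $1/2$ or $d/2$, or be strongly smoothing. If (C) fails, the model is not coercive.*

*Proof.* Let $x_0$ be the center of $\Omega$. For order $d/2$ or strongly smoothing $A$, take a radial bump $\varphi$ supported in the unit ball and a vector $v$ of length $2$. Set

$$
u(x)=r^{-d}\big[\varphi((x-x_0)/r)-\varphi((x-x_0)/r-v)\big].
$$

Its $L^1$ norm is a positive constant. Also $|\hat u(\xi)|\le C\min(r|\xi|,(r|\xi|)^{-1})$, so $\|Au\|\le C$ in both cases. With $t=r^{-d-1}$, Lemma 3.1 gives $R(u)\le C\rho(t)/\gamma_1(t)$. This is bounded along a sequence $r\to0$, while the supports shrink to a point.

For order $1/2$, let $\varepsilon\to0$ and $r^{d-1}=1/\log(1/\varepsilon)$. Set

$$
u(x)=g(|x-x_0|-r),\qquad g(y)=\frac y{y^2+\varepsilon^2}\Big(1-\frac{4y^2}{r^2}\Big)_+^3.
$$

Then $\|u\|_{L^1}\asymp r^{d-1}\log(r/\varepsilon)\asymp1$. On its support, $g'$ is rational of fixed degree and $|g'|\le C\varepsilon^{-2}$. Hence $R(u)\le C\rho(\varepsilon^{-2})/\log(1/\varepsilon)$, which is bounded along a sequence.

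It remains to bound $\|u\|_{-1/2}$. An even dyadic partition of unity splits $g$ into $O(\log(1/\varepsilon))$ odd pieces $g_j$, with $\varepsilon\lesssim2^{-j}\lesssim r$. These satisfy $|g_j|\le C2^j$ and vanish for $|y|>\min(C2^{-j},r/2)$. Since $g_j$ is odd, its primitive $G_j$ is bounded and vanishes there too. The fields
$$
V_j(x)=G_j(|x-x_0|-r)\frac{x-x_0}{|x-x_0|}
$$
satisfy (F1) with $s=1/2$, $K=1$, and $\mu_j^2=Cr^{d-1}$. Thus $V=\sum_jV_j$ is bounded in $H^{1/2}$. Finally,
$$
\|u-\operatorname{div}V\|_{L^2}\le Cr^{-1}\sum_j\|V_j\|_{L^2}\le Cr^{d/2-1}\le C.\qquad∎
$$

## 4. Multiscale decomposition method

This section shows that a function with bounded $R$ can concentrate mass only on a small family of cubes. It also constructs a test function that detects this mass despite changes of sign.

### 4.1. Estimates between two gray levels

For $u\in X$, write $n=\psi(|\nabla u|)\nabla u$ and $m=|n|=\rho(|\nabla u|)$. Let $[u]_T$ be the truncation of $u$ to $[-T,T]$. For $S>0$, define

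$$
\omega(S)=\int_{\{m>\rho(S)/2\}}\frac{\|\nabla n\|_{\mathrm F}}m\,dx\le\frac{2R(u)}{\rho(S)}.
$$

**Lemma 4.1.** *For every bounded interval $I$ and every $S>0$,*
$$
\int_{\{u\in I,\ |\nabla u|\ge S\}}|\nabla u|\,dx\le C|I|\,\omega(S).
$$

*Proof.* Choose a smooth function $\chi$ with values in $[0,1]$, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. The field $Z=\chi(m/\rho(S))\,n/m$ is of class $C^1$, and $\int|\operatorname{div}Z|\le C\omega(S)$. We have $Z\cdot\nabla u\ge0$ everywhere, and $Z\cdot\nabla u=|\nabla u|$ where $|\nabla u|\ge S$. With $G(y)=|I\cap(-\infty,y)|$, periodicity gives
$$
\int_{\{u\in I\}}Z\cdot\nabla u=-\int G(u)\operatorname{div}Z\le C|I|\,\omega(S).\qquad∎
$$

We call a sequence $v_\ell$ *tight* if $\sup_\ell|\{|v_\ell|>T\}|\to0$ as $T\to\infty$.

**Lemma 4.2.** *Let $R(u_\ell)$ be bounded, and let $c_\ell$ be a median of $u_\ell$. If $\rho$ is unbounded, then $u_\ell-c_\ell$ is tight and has a subsequence converging in measure. If $R(u_\ell)\to0$, then $u_\ell-c_\ell\to0$ in measure, whether or not $\rho$ is bounded.*

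*Proof.* For any constant $c$, Lemma 4.1 gives

$$
\|\nabla[u-c]_T\|_{L^1}\le S+CT\,R(u)/\rho(S). \tag{4.1}
$$

The Poincaré inequality with median then yields
$$
|\{|u_\ell-c_\ell|\ge T\}|\le C\big(S/T+R(u_\ell)/\rho(S)\big).
$$
For tightness, let $T\to\infty$ and then $S\to\infty$. The truncations are bounded in $BV$, so a diagonal argument gives convergence in measure. For the last assertion, let $\ell\to\infty$ and then $S\to0$. ∎

### 4.2. Construction of an approximate sign

Fix $j_0\ge4$ and put $r_j=2^{-j}$. Choose positive heights $z_j$, $j\ge j_0$, with $2\le z_{j+1}/z_j\le2^d$. Define

$$
S_j=\frac{z_j}{44\sqrt d\,r_j},\qquad\kappa=\sup_{j\ge j_0}\frac1{\rho(S_j)}\sum_{i=j_0}^jz_ir_i.
$$

Dyadic cubes of side $r_j$ form generation $j$. We write $3Q$ for the concentric triple of $Q$, and similarly $11Q$.

**Proposition 4.3.** *Assume $\kappa<\infty$. Let $u\in X$, $c\in\mathbb R$, $T\ge0$, and $w=u-c-[u-c]_T$. Suppose that $|\{w\ne0\}|\le r_{j_0}^d/2$. Then there is a finite family of dyadic cubes, with $N_j$ members in generation $j>j_0$, and a function $\zeta\in C^\infty(\mathbb T^d)$ with $|\zeta|\le1$ that vanishes outside the union $U$ of their triples, such that*

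$$
\sum_jN_jz_jr_j^d\le C\kappa R(u), \tag{4.2}
$$
$$
\int_\Omega\big(|w|-w\zeta\big)\le C\kappa R(u)+Cz_{j_0}|\{w\ne0\}|, \tag{4.3}
$$
$$
\|\zeta\|_{H^s}^2\le C_s\sum_jN_jr_j^{d-2s}\qquad\text{for every }s>0. \tag{4.4}
$$

*The constants depend only on $d$ and $s$.*

*Proof.* *Step 1: summation over slopes.* Put $\omega_j=\omega(S_j)$. At each point, the indices $j$ with $\rho(S_j)<2m$ form an initial segment. By the definition of $\kappa$, the sum of $z_jr_j$ over that segment is at most $2\kappa m$. Exchanging sum and integral gives

$$
\sum_{j\ge j_0}z_jr_j\omega_j\le2\kappa R(u). \tag{4.5}
$$

*Step 2: a local inequality.* Let $G_j=|\nabla u|$ on $\{0<|w|<z_{j+1},\ |\nabla u|\ge S_j\}$, and let $G_j=0$ elsewhere. Lemma 4.1, applied to two intervals, gives $\int G_j\le Cz_j\omega_j$.

Let $D$ be a cube of side at most $11r_j$, let $\sigma=\pm1$, and let $0\le y<y'\le z_{j+1}$ with $y'-y\ge z_j/2$. We claim that

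$$
|D\cap\{\sigma w\le y\}|\;|D\cap\{\sigma w\ge y'\}|\le C\frac{r_j^{d+1}}{z_j}\int_DG_j. \tag{4.6}
$$

Consider a segment from the first set to the second. The integral of $|\nabla u|$ over its part in $\{y<\sigma w<y'\}$ is at least $z_j/2$. Points with $|\nabla u|<S_j$ contribute at most $11\sqrt d\,r_jS_j=z_j/4$. So the integral of $G_j$ along the segment is at least $z_j/4$. Now integrate over both endpoints and use

$$
\int_D\int_D\int_0^1G_j\big((1-t)x+tx'\big)\,dt\,dx\,dx'\le2^d|D|\int_DG_j.
$$

This last bound follows by integrating first in $x$ for $t\le1/2$, and first in $x'$ for $t>1/2$. Thus (4.6) holds.

*Step 3: selection of cubes.* Give a cube $Q$ of generation $j$ the label $\sigma(Q)=\pm1$ if $\pm w\ge z_j$ on more than half of $Q$, and the label $0$ otherwise. All labels vanish in generation $j_0$. They also vanish in all sufficiently late generations, because $w$ is bounded.

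Select a cube $Q$ of generation $j>j_0$ if $\sigma(Q)\ne0$ and some cube $P$ of generation $j-1$ with $3P\cap3Q\ne\emptyset$ has $\sigma(P)\ne\sigma(Q)$. In that case $P\subset11Q$, and $\sigma(Q)w<z_{j-1}$ on at least half of $P$. Applying (4.6) with $y=z_{j-1}$ and $y'=z_j$ gives $\int_{11Q}G_j\ge C^{-1}z_jr_j^{d-1}$. The cubes $11Q$ of one generation have bounded overlap, so $N_jr_j^{d-1}\le C\omega_j$. Together with (4.5), this proves (4.2).

*Step 4: the function $\zeta$.* Let $\eta_Q$ be rescaled copies of one smooth cutoff, with values in $[0,1]$, equal to $1$ on $Q$ and supported inside $3Q$. Start from $\zeta=0$. Run through all cubes with nonzero label, one generation after another, and perform the update

$$
\zeta\longleftarrow(1-\eta_Q)\zeta+\eta_Q\,\sigma(Q).
$$

Let $\zeta_j$ be the result after generation $j$, and let $\zeta$ be the final function. Each update preserves $|\zeta|\le1$. Two further properties hold.

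- (a) If $x$ lies in a cube of generation $j$ with label $\sigma\ne0$, and in no triple of a cube of that generation with label $-\sigma$, then $\zeta_j(x)=\sigma$.
- (b) Outside the triples of the selected cubes of generation $j$, we have $\zeta_j=\zeta_{j-1}$.

Property (a) is immediate from the update. For (b), suppose that $x\in3Q$, where $Q$ has a nonzero label but is not selected. Every cube $P$ of generation $j-1$ with $x\in3P$ then has label $\sigma(Q)$. By (a), $\zeta_{j-1}(x)=\sigma(Q)$. Hence, if no selected cube of generation $j$ acts at $x$, no update in that generation changes the value there. In particular, $\zeta=0$ outside $U$.

We can write $\zeta_j=p_j\zeta_{j-1}+q_j$ with $0\le p_j\le1$. By bounded overlap, the derivatives of order $l$ of $p_j$ and $q_j$ are $O(2^{jl})$. Induction on $l\ge1$ and the Leibniz rule give
$$
\|\nabla^l\zeta_j\|_\infty\le\|\nabla^l\zeta_{j-1}\|_\infty+C_l2^{jl},\qquad\text{and hence}\qquad\|\nabla^l\zeta_j\|_\infty\le C_l'2^{jl}.
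$$
By (b), $\|\zeta_j-\zeta_{j-1}\|_{H^l}^2\le C_l2^{2jl}N_jr_j^d$ for every integer $l\ge0$. Now (F1) gives (4.4).

*Step 5: the error.* Points with $|w|<z_{j_0+1}$ contribute at most $Cz_{j_0}|\{w\ne0\}|$ to (4.3). Any other contributing point $x$ satisfies
$$
z_{j+1}\le\sigma w(x)<z_{j+2},\qquad\zeta(x)\ne\sigma,
$$
for some $j\ge j_0$ and some sign $\sigma$. Let $Q$ be the cube of generation $j$ containing $x$.

Suppose first that $\sigma(Q)\ne\sigma$. Then $\sigma w<z_j$ on at least half of $Q$, and (4.6) gives
$$
|Q\cap\{\sigma w\ge z_{j+1}\}|\le Cr_jz_j^{-1}\int_QG_j.
$$
Summing over $Q$, $\sigma$, and $j$, these points contribute at most $C\sum_jz_jr_j\omega_j$.

Suppose next that $\sigma(Q)=\sigma$. Then $x$ lies in the triple of a selected cube of some generation $i\ge j$. Indeed, if $\zeta_j(x)=\sigma$, the value changes later and (b) applies. If $\zeta_j(x)\ne\sigma$, then by (a) two cubes of generation $j$ with opposite labels contain $x$ in their triples. One of them disagrees with the cube of generation $j-1$ containing $x$, and is therefore selected. Since $|w(x)|\le4^dz_i$, these points contribute at most $C\sum_iN_iz_ir_i^d$.

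Inequalities (4.5) and (4.2) complete the proof of (4.3). ∎

We mostly use the heights $z_j=\tau2^{jk}$, where $\tau>0$ and $1\le k\le d$. Put $a=(k-1)/(k+1)$ and

$$
L_k=\liminf_{t\to\infty}\frac{\rho(t)}{t^a}\quad(k>1),\qquad L_1=\liminf_{t\to\infty}\frac{\rho(t)}{\log t}.
$$

For $k>1$, the sum defining $\kappa$ is geometric and is at most $C\tau^{1-a}S_j^a$. For $k=1$ and large $j$, it is at most $C\tau\log S_j$. Thus $L_k>0$ implies that $\kappa$ is finite for every $j_0$, and

$$
\limsup_{j_0\to\infty}\kappa\le C\tau^{1-a}/L_k. \tag{4.7}
$$

Proposition 4.3 will be applied to sequences in two ways. First, suppose that $R(u_\ell)\le M$ and $u_\ell-c_\ell$ is tight. Given the heights, $j_0$, and $\varepsilon>0$, one sufficiently large $T$ satisfies the hypothesis for every $\ell$ and gives

$$
\int\big(|w_\ell|-w_\ell\zeta_\ell\big)\le C\kappa M+\varepsilon. \tag{4.8}
$$

Second, suppose that $R(u_\ell)\to0$. Take $j_0=4$, $T=1$, and medians $c_\ell$. By Lemma 4.2, the hypothesis holds for large $\ell$. The integrand in (4.3) is nonnegative, so if $\kappa<\infty$ we obtain

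$$
\sum_jN_{j,\ell}\,z_jr_j^d\to0,\qquad\int_{\Omega\setminus U_\ell}|u_\ell-c_\ell|\to0. \tag{4.9}
$$

## 5. Compactness and convergence analysis

We begin with the case $k=d$, which needs no information from the data.

**Lemma 5.1.** *Let $c_\ell$ be a median of $u_\ell$. If $L_d=\infty$ and $R(u_\ell)\le M$, then $u_\ell-c_\ell$ is relatively compact in $L^1$. If $L_d>0$ and $R(u_\ell)\to0$, then $u_\ell-c_\ell\to0$ in $L^1$.*

*Proof.* Take $z_j=2^{jd}$. The left side of (4.2) is then the number of selected cubes. If $L_d=\infty$, (4.7) shows that this number is zero for large $j_0$, so $\zeta_\ell=0$. By (4.8), $\sup_\ell\|w_\ell\|_{L^1}$ can be made arbitrarily small. Thus $u_\ell-c_\ell$ is uniformly integrable, and Lemma 4.2 gives compactness. In the second case, (4.9) holds and forces $U_\ell$ to be empty for large $\ell$. ∎

For smaller $k$ the selected cubes may persist, and we control the mass on them by testing with $\zeta$.

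**Lemma 5.2.** *Let $1/2\le s\le d/2$, $k=2s$, and $R(u_\ell)\le M$. Assume one of the following.*

1. *$L_k=\infty$ and $u_\ell$ is bounded in $H^{-s}(\mathbb T^d)$.*
2. *$L_k>0$ and $u_\ell$ converges in $H^{-s}(\mathbb T^d)$.*

*Then $u_\ell$ is relatively compact in $L^1$.*

*Proof.* Take $z_j=\tau2^{jk}$. By (4.2) and (4.4),

$$
\|\zeta_\ell\|_{H^s}^2\le C\kappa M/\tau,\qquad|U_\ell|\le C\kappa M/z_{j_0}. \tag{5.1}
$$

We first bound $\|u_\ell\|_{L^1}$. Let $c_\ell$ be medians. Since $\rho$ is unbounded, $u_\ell-c_\ell$ is tight. Take $\tau=\varepsilon=1$, and choose $j_0$ so large that $|U_\ell|\le1/2$. Then (4.8) gives

$$
\|u_\ell-c_\ell\|_{L^1}\le2T+\Big|\int u_\ell\zeta_\ell\Big|+\frac{|c_\ell|}2+C\le C'+\frac{|c_\ell|}2.
$$

Also $|c_\ell|\le|\int u_\ell|+\|u_\ell-c_\ell\|_{L^1}$, and the means $\int u_\ell$ are bounded. Therefore $c_\ell$ and $\|u_\ell\|_{L^1}$ are bounded. By Lemma 4.2 and Fatou's lemma, a subsequence converges in measure to some $v\in L^1$.

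The sequence $u_\ell$ is now tight, so we may apply (4.8) again with $c_\ell=0$ and arbitrary $\tau$, $j_0$, and $\varepsilon$. Since $[u_\ell]_T\to[v]_T$ in $L^1$,

$$
\limsup_\ell\int(|u_\ell|-T)_+\le\limsup_\ell\Big(\Big|\int u_\ell\zeta_\ell\Big|+\int_{U_\ell}|v|\Big)+C\kappa M+\varepsilon. \tag{5.2}
$$

It suffices to make the right side arbitrarily small, for then $u_\ell\to v$ in $L^1$.

In case 1, take $\tau=1$ and let $j_0\to\infty$ and $\varepsilon\to0$. Then $\kappa\to0$, and (5.1) controls every term.

In case 2, let $u_\infty$ be the limit in $H^{-s}$. For any smooth $\phi$,
$$
\limsup_\ell\Big|\int u_\ell\zeta_\ell\Big|\le\|u_\infty-\phi\|_{H^{-s}}(C\kappa M/\tau)^{1/2}+\|\phi\|_\infty\sup_\ell|U_\ell|.
$$
Let $j_0\to\infty$ and then $\phi\to u_\infty$. By (4.7), what remains on the right of (5.2) is at most $C\tau^{1-a}M/L_k+\varepsilon$. Finally let $\tau,\varepsilon\to0$. ∎

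Below order $1/2$, a truncation of $u$ is already a suitable test function.

**Lemma 5.3.** *If $A$ has order $0\le s<1/2$, the model is coercive.*

*Proof.* Let $R(u)+\|Au\|\le M$ and $T\ge1$. Put $h=([u]_{2T}-[u]_T)/T$ and $\mu=|\{|u|>T\}|$. Then $|h|\le1$, and (4.1) with $S=1$ gives $\|\nabla h\|_{L^1}\le C$. Hence $\|h(\cdot+y)-h\|_{L^2}^2\le C\min(|y|,\mu)$, which implies $\|h\|_{H^s}^2\le C\mu^{1-2s}$. Consequently,
$$
\int_{\{|u|\ge2T\}}|u|\le\int uh\le C\mu^{1/2-s}.
$$
Taking $T=1$ bounds $\|u\|_{L^1}$. Then $\mu\le C/T$, which gives uniform integrability. The truncations are bounded in $BV$, and compactness follows. ∎

**Lemma 5.4.** *If $A$ has order $1/2$, or has order $d/2$ and (N) holds, then (2.2) holds.*

*Proof.* Let $u_\ell$ be as in (2.2), with medians $c_\ell$. We first find families of cubes whose sums in (F2) tend to zero, and outside which $u_\ell-c_\ell\to0$ in $L^1$.

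For $s=d/2$, take $z_j=2^{jd}/j$. Then $\sum_{i\le j}z_ir_i\le C\gamma_0(S_j)$, so $\kappa<\infty$. Since $z_jr_j^d=1/j$, the triples in (4.9) have both properties.

For $s=1/2$ we use the boxing argument of [7]. By (4.1), $\|\nabla[u_\ell-c_\ell]_2\|_{L^1}\to0$. The coarea formula and Lemma 4.2 give $t_\ell\in(1,2)$ such that the open set $E_\ell=\{|u_\ell-c_\ell|>t_\ell\}$ has perimeter and volume tending to zero. Cover it by the maximal dyadic cubes in which its density exceeds $2^{-d-1}$. In each such cube its density is at most $1/2$. The relative isoperimetric inequality gives $\sum_ir_i^{d-1}\le C\operatorname{Per}(E_\ell)\to0$. Outside these cubes $|u_\ell-c_\ell|\le2$, so convergence in measure implies convergence in $L^1$.

Let a tilde denote periodic extension or extension by zero, according to the norm that defines the order of $A$. The sequence $u_\ell$ is Cauchy in that norm, so $\tilde u_\ell$ converges in $H^{-s}_{\rm loc}(\mathbb R^d)$. Fix $\phi\in C_c^\infty(\mathbb R^d)$. Apply (F2) to the periodic copies of our cubes that meet its support. This gives $\theta_\ell\to0$ in $H^s$, and

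$$
\int\tilde u_\ell\phi=\int\tilde u_\ell\phi(1-\theta_\ell)+o(1)=c_\ell\Big(\int\tilde1\,\phi+o(1)\Big)+o(1).
$$

Choosing $\phi$ with $\int\tilde1\,\phi\ne0$ shows that $c_\ell$ converges to some $c$. The limit of $\tilde u_\ell$ is then $c\tilde1$, and so $g=cA1$. ∎

These lemmas yield the classification.

**Theorem 5.5.** *Assume (2.1). Let $A$ have order $s\ge0$ or be strongly smoothing, and consider (1.1) on $X$.*

1. *If (N) holds, the model is nondegenerate. If (N) fails, it collapses, and every minimizing sequence satisfies $u_\ell-c_\ell\to0$ in measure for suitable constants $c_\ell$.*
2. *The model is coercive if and only if (C) holds.*

*Proof.* The negative assertions follow from Proposition 3.2 and Lemmas 3.3 and 4.2.

Assume (C). For $s\le d/2$, coercivity follows from Lemmas 5.2 and 5.3. For strongly smoothing $A$, Lemma 5.1 gives compactness of $u_\ell-c_\ell$. The constants are bounded because $c_\ell A1=Au_\ell-A(u_\ell-c_\ell)$ and $A1\ne0$.

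Assume (N). We verify (2.2). For strongly smoothing $A$ it follows from Lemma 5.1, and for $s\in\{1/2,d/2\}$ it is Lemma 5.4. For the remaining orders, $u_\ell$ is Cauchy in $\|\cdot\|_{-s}$. By Lemma 5.2 or 5.3, a subsequence converges in $L^1$, and by Lemma 4.2 its limit is a constant $c$. The two limits agree as distributions, so $g=cA1$. ∎

**Corollary 5.6.** *Under the assumptions of Theorem 5.5, let $u^\dagger$ be an $L^2$ limit of admissible functions with bounded $R$. Suppose that $\|f_\ell-Au^\dagger\|\le\delta_\ell$, that $\lambda_\ell\to\infty$, and that $\lambda_\ell\delta_\ell^2$ is bounded. Let $u_\ell$ minimize the corresponding energy up to an error of $1$.*

1. *If (C) holds, then $u_\ell$ is relatively compact in $L^1$, and each limit has the same data as $u^\dagger$. If $A$ has an order, $u_\ell\to u^\dagger$. Moreover, for every $f$ and $\lambda$, the $L^1$ lower semicontinuous envelope of $J$ attains its minimum.*
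2. *Let $A$ have order $1/2<s<d/2$ and let $u^\dagger\ne0$. Every such sequence converges to $u^\dagger$ in $L^1$ if and only if (N) holds.*

*Proof.* Comparison with the approximations of $u^\dagger$ bounds the energies. Hence $R(u_\ell)$ is bounded and $Au_\ell\to Au^\dagger$. The compactness and existence assertions follow from coercivity. Limits are identified by the $L^1$ continuity of $A$ in the strongly smoothing case, and by $\|u_\ell-u^\dagger\|_{-s}\to0$ otherwise.

Sufficiency in part 2 is case 2 of Lemma 5.2. If (N) fails, Proposition 3.2 provides such a sequence with $|\operatorname{supp}u_\ell|\to0$. ∎

**Corollary 5.7.** *Assume (2.1), and let $A$ have order $s>1/2$ or be strongly smoothing. If $\rho$ is bounded, the model collapses. If $\rho$ is unbounded, every limit in measure of a sequence with bounded $R$ has all its truncations in $W^{1,1}$, and therefore has no jumps.*

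*Proof.* In these cases $\gamma_0(t)\to\infty$, which proves the first assertion. For unbounded $\rho$, Lemma 4.1 shows that the gradients $\nabla[u_\ell]_T$ are uniformly integrable. Apply the Dunford–Pettis theorem. ∎

**Remark 5.8.** Since $|\operatorname{div}n|\le\sqrt d\,\|\nabla n\|_{\mathrm F}$, the mean curvature regularizer [20] collapses whenever the sphere model does. In the other direction, an imposed bound $|u|\le B$ restores coercivity for every $\psi$, by (4.1). Such a bound makes it possible to keep the cone or sphere scaling, and with it the finite cost of edges.

## 6. Confocal non-line-of-sight imaging

### 6.1. The continuous model

Let $d=3$, and let the relay wall be a plane at positive distance from $\Omega$. The scanning pattern is a nonzero, finite, compactly supported positive measure $\nu$ on the wall. Area measure on a patch describes dense scanning, and a finite sum of point masses describes sparse scanning. Up to constant factors and the unit of time, the confocal operator of [11, 17] is

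$$
(Au)(y,t)=t^{-4}\int_{\Omega\cap\{|x-y|=t\}}u\,d\mathcal H^2,\qquad Y=L^2(\nu\otimes dt). \tag{6.1}
$$

Only a compact interval of positive times is involved. By the coarea formula, $A$ is bounded from $L^p(\Omega)$ to $L^p(\nu\otimes dt)$ for $p=1,2$, and $A1\ne0$. The wall sees only some directions, so a lower Sobolev bound is not available. We use instead that the selected cubes affect only a small set of arrival times.

**Theorem 6.1.** *Assume (2.1), let $A$ be given by (6.1), and put $L=\liminf_{t\to\infty}t^{2/3}\psi(t)$.*

1. *On both $X$ and $X_+$, the model collapses if $L=0$ and is nondegenerate if $L>0$.*
2. *On $X_+$, the model is coercive if and only if $L=\infty$.*
3. *If there are finitely many scanning points, the model is coercive on $X$ if and only if $t^{1/2}\psi(t)\to\infty$.*

*Proof.* We have $L=L_2$. If $g$ is supported in a cube of side $r$, then $|Ag(y,\cdot)|\le C\|g\|_\infty r^2$, and $Ag(y,\cdot)$ vanishes outside an interval of length $\sqrt3\,r$. Thus (3.1) holds with $e(r)=r^2$. Proposition 3.2 gives collapse for $L=0$ and failure of coercivity for $L<\infty$.

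For the converse statements, take $z_j=4^j$, so that $z_jr_j^3=r_j$. Let
$$
\Sigma=\{(y,|x-y|):\ y\in\operatorname{supp}\nu,\ x\in\overline{U\cap\Omega}\}.
$$
A periodic triple meets $\Omega$ in at most eight boxes. Therefore

$$
(\nu\otimes dt)(\Sigma)\le C\sum_jN_jr_j\le C\kappa R(u). \tag{6.2}
$$

Suppose that $L>0$, $R(u_\ell)\to0$, and $Au_\ell\to g$. By (4.9), the data of $(u_\ell-c_\ell)1_{\Omega\setminus U_\ell}$ tend to zero in $L^1$. The data of $(u_\ell-c_\ell)1_{U_\ell}$ vanish outside $\Sigma_\ell$, whose measure tends to zero. Hence $c_\ell A1\to g$ in measure. This proves (2.2) and part 1.

Suppose that $L=\infty$, $u_\ell\ge0$, and $R(u_\ell)+\|Au_\ell\|\le M$. Integrating (6.1) gives $\|u_\ell\|_{L^1}\le CM$, so we may use (4.8) with $c_\ell=0$. Nonnegativity, the coarea formula, and (6.2) give
$$
\int_{U_\ell}u_\ell\le C\int_{\Sigma_\ell}Au_\ell\,d\nu\,dt\le CM(\kappa M)^{1/2}.
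$$
Consequently,
$$
\int(u_\ell-T)_+\le CM(\kappa M)^{1/2}+C\kappa M+\varepsilon.
$$
By (4.7), the right side can be made arbitrarily small. Uniform integrability and (4.1) prove part 2.

The condition in part 3 is $L_3=\infty$. It is sufficient by Lemma 5.1, since the $L^1$ continuity of $A$ bounds the medians. For necessity, let $y_1,\dots,y_K$ be the scanning points and $x_0$ the center of $\Omega$. Choose $v_i\perp(x_0-y_i)$ with $|v_i|=4^i$. For a radial bump $\varphi$ supported in the unit ball, set

$$
u(x)=r^{-3}\sum_{I\subset\{1,\dots,K\}}(-1)^{|I|}\,\varphi\Big(\frac{x-x_0}r-\sum_{i\in I}v_i\Big).
$$

The bumps are disjoint. Thus $\|u\|_{L^1}$ is a positive constant, and $R(u)\le Cr^2\rho(r^{-4})$. If $L_3<\infty$, the latter is bounded along a sequence $r\to0$.

A bump with radial profile $G$, centered at distance $D$ from $y_i$, has spherical integral
$$
\frac{2\pi t}D\int_{|t-D|}^\infty G(\xi)\,\xi\,d\xi.
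$$
For our bumps this is Lipschitz in $D$ with constant $O(r^{-2})$. Pair each $I\not\ni i$ with $I\cup\{i\}$. The two bumps have opposite signs, and their distances from $y_i$ differ by $O(r^2)$. Hence $|Au|\le C$. The supports shrink to a point, so coercivity fails. ∎

For $\psi(t)=(b+t)^{-p}$, the NLOS model therefore collapses exactly when $p>2/3$, and is coercive on $X_+$ exactly when $p<2/3$. The cone and sphere scalings both decay like $1/t$. The proof of Corollary 5.7 applies to (6.1) without change. So does the proof of the first part of Corollary 5.6, on $X_+$ and with $L=\infty$.

### 6.2. The discrete bilinear model

Let $r=1/N$, let $\nabla_N$ be the periodic forward difference quotient, and identify grid functions with functions that are constant on each voxel. After rescaling the parameters and subtracting a constant, the $d$-dimensional form of the penalized energy in [17] is

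$$
\begin{aligned}
E_N(u,\vec n,q)={}&\int_\Omega\Big(\sqrt{\|\nabla_Nn_T\|_{\mathrm F}^2+\epsilon}-\sqrt\epsilon\Big)dx\\
&+\frac{\alpha_N}2\int_\Omega\big|(\nabla_Nu,\beta)-q\vec n\big|^2dx+\frac\lambda2\|Au-f\|^2.
\end{aligned}
$$

Here $\vec n=(n_T,n_{d+1})$, $q\ge\beta$, $n_{d+1}\ge0$, and $|n_T|^p+n_{d+1}^p=1$. The cone corresponds to $p=1$ and the sphere to $p=2$. The constraint $u\ge0$ may be imposed, in which case $J_0$ refers to $X_+$.

**Theorem 6.2.** *Let $A$ be the operator (6.1), have order $s>1/2$, or be strongly smoothing. Fix $f$, $\lambda,\beta>0$, and $\epsilon\ge0$, and assume $\inf_N\alpha_N>0$.*

1. *We have $\inf E_N\to J_0$. For (6.1) with $f=Av$ and $0\le v\in BV\cap L^\infty$, we have $\inf E_N=O(N^{-1/2})$.*
2. *If $E_N(u_N,\vec n_N,q_N)-\inf E_N\to0$, then $u_N-c_N\to0$ in measure for suitable constants $c_N$.*

*Proof.* In every case, (3.1) holds with $e(r)=r^k$ for some $k>1$. For bounded $v$, use the random field of Proposition 3.2 with $\varphi=1$ and $z=r^{-(k+1)/2}$. Choose $q=(\beta^p+|\nabla_Nu|^p)^{1/p}$ and $\vec n=(\nabla_Nu,\beta)/q$, so that the penalty vanishes.

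The field $n_T$ is bounded by $1$ and vanishes away from the occupied voxels and their neighbors. Each occupied voxel therefore costs at most $Cr^{d-1}$. If $v_N$ denotes the voxel averages of $v$, the count of occupied voxels and the variance bound in (3.2) give

$$
J_0\le\inf E_N\le\frac\lambda2\|Av_N-f\|^2+C\|v\|_{L^1}\,r^{(k-1)/2}.
$$

Let $N\to\infty$ and optimize over $v$. For the stated rate, use $k=2$ and $\|v_N-v\|_{L^2}^2\le Cr$. This proves part 1.

For part 2, put $h=(\nabla_Nu,\beta)-q\vec n$. The first two terms of $E_N$ tend to zero. By Jensen's inequality, so do $\|\nabla_Nn_T\|_{L^1}$ and $\|h\|_{L^1}$. Let $\bar n$ be the mean of $n_T$. The discrete Poincaré inequality and Markov's inequality give $\delta_N\to0$ with the following property. In each coordinate direction, all but a fraction $\delta_N$ of the closed grid lines have $|n_T-\bar n|\le\delta_N$ at every point and mean of $|h|$ at most $\delta_N$. Call these lines good.

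On a line in direction $i$, the difference quotient $qn_i+h_i$ has mean zero. Since $q\ge\beta$, any good line gives $|\bar n_i|\le\delta_N+\delta_N/\beta$. Hence $n_T\to0$ uniformly on good lines. For large $N$ we have $n_{d+1}\ge1/2$ there, so $q\le2(\beta+|h|)$ and
$$
|\nabla_Nu|\le2(\beta+|h|)|n_T|+|h|.
$$
The oscillation of $u_N$ on good lines therefore tends to zero uniformly.

Finally, join two independent, uniformly distributed voxels $x$ and $x'$ by changing one coordinate at a time. Each of the $d$ lines used is uniformly distributed, so all are good with probability at least $1-d\delta_N$. Thus $u_N(x)-u_N(x')\to0$ in probability. Fixing a suitable $x'$ for each $N$ proves the claim. ∎

**Remark 6.3.** Theorem 6.2 concerns global near-minimizers under refinement, with $\lambda$, $\beta$, and $\epsilon$ fixed in continuum units. It does not describe a few hundred iterations of a local method on one grid, and it does not conflict with the reconstructions reported in [17]. It shows that global minimization of the continuous cone or sphere energy cannot explain their quality.

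## 7. Conclusions

We characterized the scaling functions in the class (2.1) for which TSGV avoids collapse, and those for which it is coercive. The classification covers operators of every Sobolev order, strongly smoothing operators, and confocal NLOS imaging of nonnegative scenes. For NLOS imaging the critical decay is $t^{-2/3}$, regardless of the scanning density. The saturation of $t\psi(t)$ that gives an edge a finite cost also lets narrow spikes fit all attainable data at vanishing cost. For NLOS imaging and for smoothing orders above $1/2$, keeping sharp edges therefore requires a further ingredient, such as a pointwise bound.

Two questions remain open. We have not determined the coercivity threshold for signed images under dense NLOS scanning. It would also be useful to extend the bilinear algorithm of [17] to the slowly decaying scalings identified here, whose constraint surfaces are unbounded.

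## References

[1] D. R. Adams and L. I. Hedberg, *Function Spaces and Potential Theory*, Springer, 1996.

[2] P. Bénilan, L. Boccardo, T. Gallouët, R. Gariepy, M. Pierre, and J. L. Vázquez, *An $L^1$-theory of existence and uniqueness of solutions of nonlinear elliptic equations*, Ann. Scuola Norm. Sup. Pisa Cl. Sci., 22 (1995).

[3] E. Cinti and F. Otto, *Interpolation inequalities in pattern formation*, arXiv:1509.01189.

[4] D. Cioranescu and F. Murat, *A strange term coming from nowhere*, in Topics in the Mathematical Modelling of Composite Materials, Birkhäuser, 1997.

[5] A. Cohen, W. Dahmen, I. Daubechies, and R. DeVore, *Harmonic analysis of the space BV*, Rev. Mat. Iberoam., 19 (2003).

[6] M. Fornasier, R. March, and F. Solombrino, *Existence of minimizers of the Mumford–Shah functional with singular operators and unbounded data*, Ann. Mat. Pura Appl., 192 (2013).

[7] W. Gustin, *Boxing inequalities*, J. Math. Mech., 9 (1960).

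[8] M. Jiang, P. Maass, and T. Page, *Regularizing properties of the Mumford–Shah functional for imaging applications*, Inverse Problems, 30 (2014).

[9] M. Ledoux, *On improved Sobolev embedding theorems*, Math. Res. Lett., 10 (2003).

[10] F. Natterer, *The Mathematics of Computerized Tomography*, SIAM, 2001.

[11] M. O'Toole, D. B. Lindell, and G. Wetzstein, *Confocal non-line-of-sight imaging based on the light-cone transform*, Nature, 555 (2018).

[12] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle, École Polytechnique, 1980–1981.

[13] R. Ramlau and W. Ring, *Regularization of ill-posed Mumford–Shah models with perimeter penalization*, Inverse Problems, 26 (2010).

[14] M. Storath, A. Weinmann, and L. Demaret, *Jump-sparse and sparse recovery using Potts functionals*, arXiv:1304.4373.

[15] M. Storath, A. Weinmann, J. Frikel, and M. Unser, *Joint image reconstruction and segmentation using the Potts model*, arXiv:1405.5850.

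[16] H. Su, *Gauss-map variation for image denoising: geometric analysis and an Anderson-accelerated majorization–minimization method*, arXiv:2610.05801.

[17] H. Su, C. Wu, H. Chang, and Z. Liu, *A globally convergent algorithm for total scaled-gradient variation via cone-constrained bilinear decomposition*, arXiv:2609.00036.

[18] Wu et al., the 2024 paper introducing total scaled-gradient variation, cited here through [16, 17].

[19] Q. Zhong, R. W. Liu, and Y. Duan, *Spatially adapted first and second order regularization for image reconstruction: from an image surface perspective*, arXiv:1912.00628.

[20] W. Zhu and T. Chan, *Image denoising using mean curvature of image surface*, SIAM J. Imaging Sci., 5 (2012).
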